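# Maximum Likelihood in Participatory Budgeting: The Limits of Welfare Maximisation and of Proportionality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For every strictly increasing satisfaction function, we show that the utilitarian and Nash rules for participatory budgeting are maximum likelihood estimators (MLEs) exactly when no admissible ground truth contains another. We also answer a question of Rey and Endriss by proving that, when costs may differ, no MLE guarantees proportional justified representation under cost-based or cardinality-based satisfaction. A neutral MLE cannot guarantee it even up to a constant factor and a constant number of jointly approved projects.

**KEYWORDS**

Participatory Budgeting; Epistemic Social Choice; Proportionality

## 1 INTRODUCTION

In *participatory budgeting* (PB), voters approve projects, and a voting rule selects some of them subject to a budget limit. If some selection is objectively best, the ballots can be read as noisy evidence about this *ground truth*. A basic test of a rule is then whether some noise model makes it a *maximum likelihood estimator* (MLE).

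Rey and Endriss [11, 12] applied this test to the standard rules. Their main theorem shows, using a particular instance, that the rules maximising utilitarian and Nash welfare fail it. Both rules pass if all costs are equal and the ground truth is exhaustive. The proportional rules they examined also fail, and they asked whether a general impossibility lies behind this.

**Contribution.** We first sharpen their main theorem to a characterisation. For every instance and every strictly increasing satisfaction function, the two welfare rules are MLEs *if and only if* no admissible ground truth contains another (Theorems 1 and 7). In particular, the positive result does not need equal costs. If some ballots may have probability zero, a change of tie-breaking removes the obstacle altogether (Corollary 8).

We then prove two impossibilities that cover whole classes of rules and hold for any choice of admissible ground truths. No MLE satisfies proportional justified representation, for any strictly increasing satisfaction function whose value on a single project depends only on its cost (Theorem 2). No neutral MLE satisfies even a much weaker requirement, relaxed by any constant factor and any constant number of projects (Theorem 3). By contrast, a neutral MLE can satisfy justified representation when no project costs more than a quarter of the budget (Proposition 9).

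**Related work.** Conitzer and Sandholm [4] observed that MLEs satisfy a reinforcement axiom, and Pivato [10] developed the correspondence between MLEs and scoring rules. Goel et al. [6] give an MLE for divisible projects. Han et al. [7] study how well PB rules perform in a model with noisy signals of project quality.

Among normative impossibilities, Peters et al. [8] show that a proportional rule cannot depend on costs only through the feasibility constraint. Our results allow arbitrary dependence on costs. Peters and Skowron [9] limit welfarist committee rules by exhibiting outcomes that such rules cannot tell apart, an idea we also use for Theorem 3. A recent preprint [5] recombines electorates, as we do for Theorem 2, to show that consistency excludes perfect representation and laminar proportionality in committee elections. The axioms we study are compatible with being an MLE in that setting.

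## 2 PARTICIPATORY BUDGETING

An *instance* $I=\langle\mathcal P,c,b\rangle$ has a finite set of projects, positive integer costs, and a positive integer budget limit. An allocation $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)=\sum_{p\in\pi}c(p)\le b$, and *exhaustive* if it is a maximal feasible set. A *profile* $\boldsymbol A=(A_1,\dots,A_n)$ lists $n\ge1$ ballots $A_i\subseteq\mathcal P$.

A *rule* $F$ returns a nonempty set $F(I,\boldsymbol A)$ of feasible allocations, the *winners*. It is *anonymous* if it ignores the order of the ballots. It is *neutral* if $F(I,\sigma\boldsymbol A)=\sigma F(I,\boldsymbol A)$ for every cost-preserving permutation $\sigma$ of $\mathcal P$. A rule satisfies a property of allocations if all of its winners always do.

A *satisfaction function* gives, for each instance, a map $\mu:2^{\mathcal P}\to\mathbb R_{\ge0}$ with $\mu(\emptyset)=0$ that is strictly increasing under inclusion. It is *cost-determined* if there is one function $f$ such that $\mu(\{p\})=f(c(p))$ in all instances. Both $\mu(S)=c(S)$ and $\mu(S)=|S|$ are cost-determined. The *utilitarian welfare* of $\pi$ is $\sum_i\mu(A_i\cap\pi)$, and its *Nash welfare* is $\prod_i\mu(A_i\cap\pi)$.

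A nonempty group $G$ of voters is *$T$-cohesive* if $T\subseteq\bigcap_{i\in G}A_i$ and $|G|/n\ge c(T)/b$. An allocation $\pi$ satisfies *proportional justified representation* (PJR) if
$$\mu\Big(\pi\cap\bigcup_{i\in G}A_i\Big)\ge\mu(T)$$
whenever $G$ is $T$-cohesive. Such an allocation always exists [3]. *Justified representation* (JR) only asks that, in every $\{p\}$-cohesive group, someone approves a funded project.

The following axiom, in the spirit of the local axioms of Aziz et al. [2], does not refer to satisfaction at all.

**Definition 1.** Let $\alpha,k$ be positive integers. An allocation $\pi$ is *$(\alpha,k)$-proportional* if there is no nonempty group $G$ such that, for $T=\bigcap_{i\in G}A_i$,
$$\frac{|G|}{n}\ge\frac{\alpha\,c(T)}{b},\qquad \pi\cap\bigcup_{i\in G}A_i\subseteq T,\qquad |T\setminus\pi|\ge k.$$

So a group can object only if its budget share would pay for $T$ at least $\alpha$ times, it is denied $k$ projects of $T$, and none of its members gets anything else. PJR implies $(1,1)$-proportionality. So does PJR *up to one project*, which asks that $T\subseteq\pi$ or that adding one jointly approved project would bring the group's satisfaction above $\mu(T)$. The Method of Equal Shares [8] is $(1,1)$-proportional too, since an objecting group would still have the money to buy $T\setminus\pi$.

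## 3 THE EPISTEMIC APPROACH

Fix an instance and a nonempty set $\mathcal G$ of feasible allocations, the *admissible ground truths*. Rey and Endriss consider the cases where $\mathcal G$ consists of all feasible or all exhaustive allocations.

A *noise model* assigns to each $\pi\in\mathcal G$ a distribution $\mathbb P(\cdot\mid\pi)$ over ballots. It has *full support* if all these probabilities are positive. Its MLE returns the allocations $\pi\in\mathcal G$ that maximise
$$\mathcal L(\boldsymbol A,\pi)=\prod_{i=1}^n\mathbb P(A_i\mid\pi).$$
We call such a rule an *MLE over $\mathcal G$*. A rule is simply an *MLE* if, on every instance, it is an MLE over some $\mathcal G$. The utilitarian and Nash rules *over $\mathcal G$* return the members of $\mathcal G$ of maximal welfare.

A rule satisfies *weak reinforcement* if, whenever it returns the same set on two profiles, it returns that set on their concatenation. Every MLE is anonymous and satisfies weak reinforcement [4, 11].

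## 4 IMPOSSIBILITY RESULTS

### 4.1 Welfare-Maximising Rules

A single pair of nested ground truths is enough to exclude the welfare rules.

**Theorem 1.** *Fix any instance and satisfaction function, and suppose $\mathcal G$ contains allocations $\pi\subsetneq\pi'$. Then neither the utilitarian nor the Nash rule over $\mathcal G$ is an MLE over $\mathcal G$. Moreover, the MLE of every full-support noise model on $\mathcal G$ sometimes returns an allocation that is Pareto-dominated within $\mathcal G$.*

*Proof.* Take any noise model and let $q=\mathbb P(\cdot\mid\pi)$. Choose profiles $\boldsymbol A^n$ with $n$ voters that use exactly the ballots in the support of $q$, with frequencies tending to $q$. For each $\rho\in\mathcal G$,
$$\tfrac1n\log\mathcal L(\boldsymbol A^n,\rho)\longrightarrow\sum_{A:\,q(A)>0}q(A)\log\mathbb P(A\mid\rho).$$
By Gibbs' inequality, the limit is maximal exactly when $\mathbb P(\cdot\mid\rho)=q$. For large $n$, the winners are thus exactly those $\rho$, and they include $\pi$.

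With full support, some voter in $\boldsymbol A^n$ has ballot $\pi'$, so $\pi'$ Pareto-dominates $\pi$. This proves the second claim.

Now suppose the MLE is one of the welfare rules. Then $\pi'$ also wins on $\boldsymbol A^n$, as its welfare is at least that of $\pi$. Hence $\mathbb P(\cdot\mid\pi')=q$, so $\pi$ and $\pi'$ have equal likelihood on every profile. But on the one-voter profile $(\pi')$, both welfare rules return $\pi'$ and reject $\pi$. ∎

If all feasible allocations are admissible, this applies to every instance with an affordable project.

### 4.2 Proportional Rules

For PJR, the conflict already arises with weak reinforcement, on at most ten projects.

**Theorem 2.** *For any cost-determined satisfaction function, no anonymous rule satisfies both PJR and weak reinforcement. In particular, no MLE satisfies PJR.*

*Proof.* The instance consists of four disjoint blocks $D_1,\dots,D_4$ of cost $\delta$ each, and two further projects $q,q'$ of cost $\gamma$ each. The budget limit is $b=4\delta+\gamma$. We use the first row that applies:

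| Condition | Each block | $\delta$ | $\gamma$ |
|---|---|---|---|
| $f(2)>f(1)$ | one project | 2 | 1 |
| $f(4)>f(2)$ | one project | 4 | 2 |
| $f(4)\le f(1)$ | two projects of cost 1 | 2 | 4 |

Some row always applies. In each row, $\mu(\{q\})=\mu(\{q'\})<\mu(D_i)$, and $d=(\delta+\gamma)/3$ is an integer with $d\le\delta$.

For $j\in\{1,2,3,4\}$, define a profile $\boldsymbol A^j$ as follows. There are $3d$ voters with ballot $D_j\cup\{q\}$. For each $i\ne j$, there are $d$ voters with ballot $D_i\cup\{q'\}$ and $\delta-d$ voters with ballot $D_i$. This makes $b$ voters in total.

Let $\pi$ be feasible and satisfy PJR on $\boldsymbol A^j$. The first $3d$ voters are cohesive for their whole ballot, so $D_j\cup\{q\}\subseteq\pi$. This leaves a budget of $3\delta$. For $i\neq j$, the $\delta$ approvers of $D_i$ are $D_i$-cohesive, and $q'$ alone does not satisfy them. So $\pi$ meets $D_i$.

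In the first two rows, all blocks are therefore funded. In the third, funding $q'$ as well would take at least $4+3>3\delta$. So $q'\notin\pi$, and PJR again forces all blocks. In every case $\pi=D\cup\{q\}$, where $D=D_1\cup\dots\cup D_4$.

By weak reinforcement, $D\cup\{q\}$ is the only winner on the concatenation of $\boldsymbol A^1,\dots,\boldsymbol A^4$. For each $i$, this profile has $3d$ ballots $D_i\cup\{q\}$, $3d$ ballots $D_i\cup\{q'\}$, and $3(\delta-d)$ ballots $D_i$. Repeating the argument with $q$ and $q'$ exchanged gives a reordering of the same profile, with $D\cup\{q'\}$ as its only winner. This contradicts anonymity. ∎

### 4.3 Approximately Proportional Rules

The proof above relies on a budget with no slack, so one might hope that relaxing PJR helps. For neutral rules, no relaxation of the kind in Definition 1 does.

**Theorem 3.** *For all positive integers $\alpha$ and $k$, no neutral MLE is $(\alpha,k)$-proportional, even on instances where every project costs at most $b/4$.*

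We need two lemmas. The first describes how a neutral MLE compares allocations made up of the same costs.

**Lemma 4.** *Let $F$ be a neutral MLE and $\pi\in F(I,\boldsymbol A)$. Let $\Omega$ be the set of allocations with as many projects of each cost as $\pi$, and suppose some member of $\Omega$ is not a winner. Then there are reals $\varphi(A,\rho)$, for $\rho\in\Omega$, that depend only on the numbers of projects of each cost in $A$ and in $A\cap\rho$, such that the winners in $\Omega$ are exactly the maximisers over $\Omega$ of the score $\sum_i\varphi(A_i,\rho)$.*

*Proof.* The set $\Omega$ is the orbit of $\pi$ under the group $\Gamma$ of cost-preserving permutations. By neutrality, $\Omega\subseteq\mathcal G$. Put
$$\varphi(A,\rho)=\sum_{\sigma\in\Gamma}\log\mathbb P(\sigma A\mid\sigma\rho).$$
Two pairs $(A,\rho)$ with the same counts differ by an element of $\Gamma$, so they receive the same value.

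The score of $\rho$ is $\sum_\sigma\log\mathcal L(\sigma\boldsymbol A,\sigma\rho)$. By neutrality, every term equals the corresponding term for $\pi$ if $\rho$ is a winner, and is strictly smaller otherwise. Since a non-winner exists, the winners have finite score. We may therefore replace every value $-\infty$ of $\varphi$ by one sufficiently negative real. ∎

The second lemma says that scores which protect cohesive groups must overspend. To interpret it, think of $L$ classes of projects, where those in class $\ell$ cost $c_\ell=2^\ell$. A vector $t$ counts the funded projects a voter approves in each class, and $U_\ell$ is the combined budget share of the approvers of one project of class $\ell$. We write $e_\ell$ for a unit vector and $c\cdot t=\sum_\ell c_\ell t_\ell$.

**Lemma 5.** *Given $\alpha$ and $k$, there are positive integers $L,a$ and a finitely supported distribution $\mathcal D$ on $\mathbb Q_{>0}^L$, with rational probabilities, for which the following holds. Let $\mathcal T=\{0,\dots,a\}^L$. There is no choice of $\Phi:\mathcal T\to\mathbb R$, $\lambda\in\mathbb R^L$, and points $t(U)\in\mathcal T$ for $U$ in the support of $\mathcal D$, that meets all three of these conditions:*

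*(P1) Whenever $t\in\mathcal T$ and $t_\ell\le a-k$, there is an $m\in\{1,\dots,k\}$ such that $\Phi(t+me_\ell)-\Phi(t)$ is positive and at least $\dfrac{m\lambda_\ell}{\alpha(c\cdot t+kc_\ell)}$.*

*(P2) Each $t(U)$ maximises $\Phi(t)-\sum_\ell\lambda_\ell t_\ell/U_\ell$ over $\mathcal T$.*

*(P3) The spending $s(U)=\sum_\ell c_\ell t_\ell(U)/U_\ell$ has expectation at most 2 under $\mathcal D$.*

*Proof.* Set
$$J=45\alpha,\quad H=12J,\quad C=2112\alpha^2k^2J^2,\quad\varepsilon=\frac1{44\alpha J^2},\quad Q=\frac{11JC}{\varepsilon},\quad L=Q^J.$$
Since $\ln 2>1/2$, we can choose a positive integer $Z$ with
$$\frac{Z\ln2-\ln(11J+k2^L)}{\alpha}-2\ge\frac Z{2\alpha}.\tag{1}$$
In particular, $2^Z\ge k2^L$.

**The distribution.** Identify the $L$ classes with the leaves of a complete $Q$-ary tree of depth $J$. Given a leaf $x$, let $R_j$ be the set of leaves below its ancestor at depth $j$. Thus $R_0$ contains all classes and $R_J=\{x\}$. Put $B_j=R_{j-1}\setminus R_j$ for $1\le j\le J$, and $B_{J+1}=R_J$. For $z\in\mathbb Z^{J+1}$, let $U[z]$ have entry $2^{z_j}$ at every class in $B_j$.

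Draw the following independently and uniformly: a leaf $x$, an index $j\in\{1,\dots,J\}$, a number $\tau\in\{1,\dots,JZ\}$, and $z_i\in\{(i-1)Z+1,\dots,iZ\}$ for each $i\le J$. Set $z_{J+1}=0$, and write
$$z^{j,\tau}=(z_1,\dots,z_{j-1},(j-1)Z,\tau,\dots,\tau).$$
The distribution $\mathcal D$ outputs one of five vectors, each with probability $1/5$:

- $U^0$, with entries $c_\ell/H$;
- $U^j$, with entries $4\alpha kc_\ell$ on $R_{j-1}$ and $c_\ell/H$ elsewhere;
- $U[z]$, $U[z^{j,\tau}]$, or $U[z^{j,0}]$.

Let $p_{\min}$ be the least positive probability under $\mathcal D$, and $U_{\max}$ the largest entry occurring in its support. Choose $a\ge 2U_{\max}/p_{\min}+2^{JZ}+k$.

Suppose now that (P1)–(P3) hold. By (P3), $t_\ell(U)\le2U_{\max}/p_{\min}$, so $a$ is large enough for every use of (P1) below. Each $\lambda_\ell$ is positive, as otherwise (P1) would improve on $t(U)$, contrary to (P2).

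Put $w_\ell=\lambda_\ell/c_\ell$ and $w(R)=\sum_{\ell\in R}w_\ell$. Call $\sum_\ell\lambda_\ell t_\ell/U_\ell$ the *price* of $t$, and let $V(U)$ be the maximum in (P2). Then $V$ is nondecreasing in each entry. Let $s_R(U)$ be the part of $s(U)$ due to classes in $R$. If $U'$ arises from $U$ by halving the entries in $R$, then evaluating $t(U)$ at $U'$ gives
$$V(U)-V(U')\le s_R(U)\max_{\ell\in R}w_\ell.\tag{2}$$
We abbreviate $V(U[z])$ and $s(U[z])$ as $V[z]$ and $s[z]$.

**Choosing a leaf.** The quantity $\frac QJ\sum_{j=1}^Jw(R_j)/w(R_{j-1})$ has expectation 1. Add to it the expected spendings of the five vectors conditional on $x$. By (P3), the total has expectation at most 11, so we can fix a leaf $x$ where it is at most 11. Then, for every $j\in\{1,\dots,J\}$,
$$s(U^0),\ \mathbb E\,s[z]\le11,\qquad s(U^j),\ \mathbb E\,s[z^{j,\tau}],\ \mathbb E\,s[z^{j,0}]\le11J,\tag{3}$$
and $w(R_j)\le\frac{11J}Qw(R_{j-1})$. From here on, expectations are over $z$ and $\tau$. Fix $j$ and let $h=\max_{\ell\in R_{j-1}}w_\ell$.

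**The weights must be far apart.** At $U^0$, each project adds $H>11$ to the spending, so $t(U^0)=0$. By (P2),
$$\Phi(t)-\Phi(0)\le H\sum_\ell w_\ell t_\ell\qquad\text{for all }t\in\mathcal T.$$
Similarly, (3) shows that $t(U^j)$ vanishes outside $R_{j-1}$ and that its entries sum to at most $44\alpha kJ$. Hence
$$V(U^j)-\Phi(0)\le 44\alpha kJHh.$$

For a lower bound, start at $t=0$ and apply (P1) once to each class of $R_{j-1}$, in order of increasing cost. On reaching class $\ell$, we have $c\cdot t<kc_\ell$. The step therefore raises $\Phi$ by at least $mw_\ell/(2\alpha k)$, and it raises the price at $U^j$ by $mw_\ell/(4\alpha k)$. Thus
$$V(U^j)-\Phi(0)\ge w(R_{j-1})/(4\alpha k).$$
The two bounds give $w(R_{j-1})\le Ch$, and so
$$w(R_j)\le\varepsilon h.\tag{4}$$
In particular, some class $\ell^*\in B_j$ has weight $h$.

**Weights that are far apart force overspending.** Let $z^+$ and $z^-$ be $z$ with its $j$th entry replaced by $jZ$ and $(j-1)Z$, respectively. Summing (2) over the $Z$ possible values of $z_j$ yields
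$$\mathbb E\big(V[z^+]-V[z^-]\big)\le hZ\,\mathbb E\,s_{B_j}[z].\tag{5}$$
Next, $V[z^-]\le V[z^{j,JZ}]$ by monotonicity. Summing (2) over the $JZ$ values of $\tau$, and using (3) and (4), yields
$$\mathbb E\big(V[z^-]-V[z^{j,0}]\big)\le\varepsilon h\cdot JZ\cdot11J=\frac{hZ}{4\alpha}.\tag{6}$$

Now start from $t^0=t(U[z^{j,0}])$, which satisfies $c\cdot t^0\le s[z^{j,0}]\,2^{(j-1)Z}$. Apply (P1) to class $\ell^*$ repeatedly, until the added cost first reaches $2^{jZ}$. A step that takes $c\cdot t$ from $u$ to $u'$ raises $\Phi$ by at least
$$\frac h\alpha\cdot\frac{u'-u}{u+kc_{\ell^*}}\ \ge\ \frac h\alpha\ln\frac{u'+kc_{\ell^*}}{u+kc_{\ell^*}}.$$
These bounds telescope, for a total gain of at least $\frac h\alpha\big(Z\ln2-\ln(s[z^{j,0}]+k2^L)\big)$.

The added cost is at most $2^{jZ}+k2^L\le2\cdot2^{jZ}$, so the added price at $U[z^+]$ is at most $2h$. The price of $t^0$ at $U[z^+]$ is no higher than at $U[z^{j,0}]$. By Jensen's inequality, (3) and (1),
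$$\mathbb E\big(V[z^+]-V[z^{j,0}]\big)\ge\frac{hZ}{2\alpha}.\tag{7}$$

Together, (5)–(7) give $\mathbb E\,s_{B_j}[z]\ge1/(4\alpha)$. This holds for every $j\le J$, and the sets $B_j$ are disjoint. So $\mathbb E\,s[z]\ge J/(4\alpha)>11$, contradicting (3). ∎

It remains to build an election in which any neutral $(\alpha,k)$-proportional MLE would yield (P1)–(P3).

*Proof of Theorem 3.* Take $L$, $a$ and $\mathcal D$ from Lemma 5. Every project will belong to one of the $L$ classes. A ballot is *standard* if it has exactly $a$ projects of each class. There will be $Kb$ voters, for a $K$ chosen last. We say that $Kx$ voters have *mass* $x$, so mass equals budget share.

**Markets.** Choose a positive integer $M$ such that $M/U_\ell$ is an integer for every $\ell$ and every $U$ in the support of $\mathcal D$. For each class $\ell$, a *$U$-market* has $M/U_\ell$ disjoint lists of $a$ projects of that class. Its voters have total mass $M$, divided equally among all ballots consisting of one list per class. We create $N\mathcal D(U)$ disjoint copies of each $U$-market, where $N$ is large and makes these numbers integers.

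Let $\Delta\ge k$ bound the number of projects in a market. There is an integer $r\ge1$, depending only on $\Delta$ and $L$, with the following property. For every finite family of vectors $d_i\in\{-\Delta,\dots,\Delta\}^L$, the cone
$$\Big\{y\ge0:\ \sum_i y_id_i=0\Big\}\tag{8}$$
is generated by integer vectors whose entries sum to at most $r$. Indeed, each extreme ray is rational, has at most $L+1$ nonzero entries, and is determined by the corresponding $d_i$, for which there are finitely many possibilities.

**Guards and tests.** Add a set $S_0$ of $a+k$ new projects per class. For each $k$-element set $T\subseteq S_0$, add a *guard group* of mass $\alpha c(T)$ with ballot $T$.

Consider each class $\ell$ and each $S\subseteq S_0$ with at most $a$ projects per class and at most $a-k$ in class $\ell$. Add $(k+1)r+1$ *test groups* of type $(S,\ell)$. Each has its own set $O$ of $k$ new projects of class $\ell$, and has mass $\alpha c(S\cup O)$. Each member approves $S\cup O$, completed to a standard ballot by *private* projects that nobody else approves.

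The total mass $M_0$ of guards and tests is an integer independent of $N$ and $K$. Set $b=NM+M_0$. For large $N$, all costs are at most $b/4$. Add $b+k$ *spare* projects per class, approved by nobody. Finally, choose $K\ge b$ so that the voters of each market can be divided as required.

**Scores.** Suppose $F$ is a neutral MLE that is $(\alpha,k)$-proportional on this instance, and let $\pi$ be a winner. The set $\Omega$ of Lemma 4 contains an allocation made of spare projects only. The guards object to it, so the lemma applies.

The *state* of a voter with a standard ballot is the vector $t\in\mathcal T$ counting the funded projects she approves. Her contribution to the score is a function $\Phi(t)$ of her state.

Call a test group *clean* if none of its private projects is funded. We may assume that each type has $r$ clean groups with the same number of funded projects in $O$. To see this, choose $r+1$ groups of the type that agree on this number. At most $b$ voters have a funded private project, and the last of these groups has at least $K\ge b$ members. So we can pair each such voter in the first $r$ groups with a distinct voter in the last group who has none. Transfer the funding, class by class, from the private projects of the former to those of the latter. The two voters exchange states, and nobody else is affected. The resulting allocation lies in $\Omega$ and has the same score, so it is again a winner. We do this for each type in turn.

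**Moves.** Because of the guards, fewer than $k$ projects of $S_0$ are unfunded. Hence, for each $t\in\mathcal T$ and $\ell$ with $t_\ell\le a-k$, we can fix $S\subseteq S_0\cap\pi$ with count vector $t$. The $r$ clean groups of type $(S,\ell)$ have a common state $t+me_\ell$. Here $m\ge1$, since otherwise they would object. A *test move* unfunds the $m$ funded projects of $O$ in one of these groups.

If we perform this move and fund $m$ more spare projects of class $\ell$, we obtain a member of $\Omega$ to which the group objects. Its score must be strictly lower, so
$$\Phi(t+me_\ell)>\Phi(t).\tag{9}$$

Identifying the copies of the $U$-market, call the set of funded projects in a copy its *pattern*. Fewer than $r2^\Delta$ copies have a pattern that occurs fewer than $r$ times. Among the other patterns, select a cheapest one, and let $\gamma_U$ be its cost. Feasibility gives
$$\sum_U\big(N\mathcal D(U)-r2^\Delta\big)\gamma_U\le NM+M_0.$$
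The $\gamma_U$ are bounded independently of $N$. So, for $N$ large enough, the selected patterns exist and
$$\sum_U\mathcal D(U)\gamma_U\le2M.\tag{10}$$
A *market move* replaces the selected pattern in one copy by any other subset of that market's projects.

**Prices.** For each move $i$, let $d_i$ be the change in the numbers of funded projects per class, and let $Kg_i$ be the change in score. Any multiset of at most $r$ moves can be carried out in distinct markets and test groups, where their effects add up. If their vectors $d_i$ sum to zero, the result lies in $\Omega$, so their gains $g_i$ sum to at most zero. Hence $\sum_iy_ig_i\le0$ on the whole cone (8). By Farkas' lemma, there is a $\lambda\in\mathbb R^L$ with
$$g_i\le\lambda\cdot d_i\qquad\text{for every move }i.\tag{11}$$

For a test move, (11) reads
$$\alpha(c\cdot t+kc_\ell)\big(\Phi(t+me_\ell)-\Phi(t)\big)\ge m\lambda_\ell.$$
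Together with (9), this is (P1).

In a $U$-market, the number of funded projects of class $\ell$ is $M/U_\ell$ times the voters' average of $t_\ell$. So, by (11), the selected pattern maximises the voters' average of $\Phi(t)-\sum_\ell\lambda_\ell t_\ell/U_\ell$. Any state in $\mathcal T$ can be given to all voters of the market at once. Therefore every voter's state maximises this expression over $\mathcal T$.

The voters' average of $\sum_\ell c_\ell t_\ell/U_\ell$ is $\gamma_U/M$. Let $t(U)$ be the state of a voter who is at or below this average. Then (P2) holds, and (10) gives (P3). This contradicts Lemma 5. ∎

The proof never uses that probabilities sum to one. It thus covers every neutral rule that maximises a sum of per-voter scores, each depending on the instance, the ballot, and the allocation.

## 5 POSSIBILITY RESULTS

The difficulty in turning scores into a noise model is that the normalising factor usually depends on the ground truth [11]. The next lemma removes this dependence by reweighting ballots.

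**Lemma 6.** *Let $g(A,\pi)\ge0$ for all ballots $A$ and all $\pi\in\mathcal G$. Suppose that each $\pi\in\mathcal G$ has a ballot $A_\pi$ for which $g(A_\pi,\pi)$ is positive and exceeds $g(A_\pi,\rho)$ for all other $\rho\in\mathcal G$. Then there are $\theta>0$ and weights $y_A>0$ such that $\mathbb P(A\mid\pi)=y_A\,g(A,\pi)^\theta$ is a noise model. Its MLE returns exactly the maximisers of $\prod_ig(A_i,\pi)$ in $\mathcal G$.*

*Proof.* The ballots $A_\pi$ are distinct. Rescaling each $g(A_\pi,\cdot)$, we may assume $g(A_\pi,\pi)=1$. The matrix $W$ with entries $W_{\pi\rho}=g(A_\rho,\pi)^\theta$ tends to the identity as $\theta\to\infty$. Fix $\theta$ such that $W$ is invertible and $W^{-1}\mathbf 1$ has positive entries.

Let $v_\pi$ be the sum of $g(A,\pi)^\theta$ over all ballots $A$ not of the form $A_\rho$. Give each of those ballots weight $\eta$, and give the ballots $A_\rho$ the weights $W^{-1}(\mathbf 1-\eta v)$. For small $\eta>0$, all weights are positive, and by construction each $\mathbb P(\cdot\mid\pi)$ sums to one. The likelihood is $\big(\prod_ig(A_i,\pi)\big)^\theta$ times a positive factor independent of $\pi$. ∎

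This yields the converse of Theorem 1.

**Theorem 7.** *Fix any instance and satisfaction function. If no member of $\mathcal G$ contains another, then the utilitarian and Nash rules over $\mathcal G$ are MLEs over $\mathcal G$, the former for a full-support noise model. In particular, this holds for arbitrary costs when the ground truth is exhaustive.*

*Proof.* The case $\mathcal G=\{\emptyset\}$ is trivial. Otherwise $\emptyset\notin\mathcal G$. Take $g(A,\pi)=e^{\mu(A\cap\pi)}$ for the utilitarian rule and $g(A,\pi)=\mu(A\cap\pi)$ for the Nash rule. For distinct $\pi,\rho\in\mathcal G$ we have $\pi\cap\rho\subsetneq\pi$, so Lemma 6 applies with $A_\pi=\pi$. ∎

The choice $\mu(S)=1+\frac12+\dots+\frac1{|S|}$ gives Proportional Approval Voting. In committee elections it satisfies extended justified representation [1], and hence PJR. So Theorems 2 and 3 do require unequal costs.

Even with nested ground truths, an MLE can guarantee optimal welfare if it need not return every optimum.

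**Corollary 8.** *Fix any instance and satisfaction function, and let all feasible allocations be admissible. For either notion of welfare, some noise model, possibly with zero probabilities, has an MLE that returns only allocations of maximal welfare.*

*Proof.* For exhaustive ground truths, use the model from Theorem 7. For every other feasible $\pi$, put $\mathbb P(\pi\mid\pi)=1$.

Suppose all voters submit the same feasible, non-exhaustive $\pi$. Then $\pi$ is optimal. It is also the only allocation with likelihood 1, since each exhaustive $\rho$ generates the ballot $\rho$ with positive probability.

On any other profile, non-exhaustive allocations have likelihood 0. By monotonicity, the maximum of $\prod_ig(A_i,\pi)$ is attained at an exhaustive allocation. If this maximum is positive, the MLE returns exactly the exhaustive optima. If it is zero, every allocation is optimal. ∎

Finally, JR remains attainable on the instances covered by Theorem 3. The rule builds on the Chamberlin–Courant score, which guarantees JR in committee elections [1].

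**Proposition 9.** *On instances where every project costs at most $b/4$, some neutral MLE over all feasible allocations satisfies JR.*

*Proof.* Let $\psi(\emptyset)=0$, $\psi(\{p\})=1$, and $\psi(S)=1+\min(c(S),b)/b$ for $|S|\ge2$. This function is monotone, and
$$\sum_{p\in S}\big(\psi(S)-\psi(S\setminus\{p\})\big)\le1.\tag{12}$$
Indeed, this is immediate for $|S|\le1$. For $|S|=2$, each term is $c(S)/b\le1/2$. For $|S|\ge3$, concavity bounds the term for $p$ by $c(p)/c(S)$.

Put $\beta=b+\frac12$ and $\chi(A,\pi)=\psi(A\cap\pi)-c(\pi)/\beta$. Let $\pi$ maximise $\sum_i\chi(A_i,\pi)$ over all subsets of $\mathcal P$. Removing a project from $\pi$ cannot raise this sum. Adding these inequalities over $p\in\pi$ and using (12) gives $n\,c(\pi)/\beta\le n$. As costs are integers, $\pi$ is feasible. So maximising over feasible allocations gives the same maximisers, and defines a neutral rule.

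If a $\{p\}$-cohesive group approved nothing in $\pi$, adding $p$ would raise the sum by at least $n\,c(p)(1/b-1/\beta)>0$. Hence the rule satisfies JR.

For feasible $A$, the unique maximiser of $\chi(A,\cdot)$ is $A$. Projects outside $A$ only lower the value. Among sets $S\subseteq A$, the empty set has value 0, singletons have values in $(0,1)$, and larger sets have value $1+c(S)(1/b-1/\beta)$. Lemma 6 now applies with $g=e^\chi$ and $A_\pi=\pi$. ∎

## 6 OPEN PROBLEMS

Several questions are left unanswered. Theorem 2 does not assume neutrality, but Theorem 3 does: can a non-neutral MLE be $(1,1)$-proportional? The instances behind Theorem 3 are very large, so how does the best attainable $\alpha$ grow with the number of distinct costs? Does Proposition 9 hold without the bound on costs, or with exhaustive ground truths? Finally, the noise models of Theorem 7 are chosen for mathematical convenience, and it remains to be seen whether any of them resembles how people vote.
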